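# Sharp Exponential Rates for Inertial Primal-Dual Dynamics with Implicit Hessian-Driven Damping in Continuous and Discrete Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the inertial primal-dual system with implicit Hessian-driven damping proposed by Sun, Gao, He and Teo for minimizing a smooth $\mu$-strongly convex function under linear equality constraints. Their rate is $\mathcal O(\eta(t)^{-1/2})$, where $\eta$ is the time scaling, and it is at best $\mathcal O(e^{-\sqrt\mu t/4})$. We first prove that, for every Hessian damping parameter $\beta>0$, the trajectory, the velocity and the multiplier converge exponentially, with an explicit exponent independent of $\eta$. No growth condition is needed, and a large constant $\eta$ suffices. The exponent is the best possible when $\beta\sqrt\mu\ge\beta_*=0.1077\ldots$, and this is exactly the range of positive $\beta$ in which quadratics are the worst case. For objectives twice differentiable at the solution, we find the best exponent for every $\beta>0$. We then prove the corresponding sharp results for the implicit algorithm, for every stepsize.

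**Keywords** Primal-dual dynamics · Implicit Hessian-driven damping · Sharp convergence rate · Strongly convex optimization

**Mathematics Subject Classification** 90C25 · 37N40 · 34D05

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be $\mu$-strongly convex with an $L$-Lipschitz gradient, let $A\in\mathbb R^{m\times n}$ be nonzero, and let $b\in\operatorname{ran}A$. We are concerned with the problem
$$\min_x f(x)\quad\text{s.t.}\quad Ax=b,\tag{1}$$
whose Lagrangian is $\mathcal L(x,\lambda)=f(x)+\langle\lambda,Ax-b\rangle$.

Inertial dynamics for Problem (1) were developed with vanishing damping in [2, 3], and with a first-order dual equation in [4]. For strongly convex $f$, He et al. [5] combined Nesterov's damping with a growing dual scaling and obtained $\mathcal O(e^{-\sqrt\mu t})$ bounds for the objective error and the feasibility measure; see also Luo [6]. Recently, Zhang, Xiao and He [7] treated a system with inertia in both variables. Their fastest scaling gives $\mathcal O(e^{-\sqrt\mu t})$ for the gap and $\mathcal O(e^{-\sqrt\mu t/2})$ for the trajectory and the saddle residual. Wang and Peypouquet [8] obtained similar exponents with explicit Hessian-driven damping when the dual is strongly concave. For non-inertial dynamics, Qu and Li [9] proved exponential stability without any growing scaling.

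Implicit Hessian-driven damping was studied for unconstrained problems in [10, 11]. Sun, Gao, He and Teo [1] applied it to Problem (1) through the case $\nu=1$ of the system
$$
\begin{cases}
\ddot x+2\sqrt\mu\,\dot x+\nabla f(z)+A^\top\lambda=0,\qquad z=x+\beta\dot x,\\[1mm]
\dot\lambda=\eta(t)\Big(A\big(z+\tfrac{1}{\nu\sqrt\mu}\dot z\big)-b\Big).
\end{cases}\tag{2}
$$
We allow any $\nu\ge1$. Their main result [1, Theorem 3.1] assumes that $\eta$ increases to $+\infty$ and that
$$0\le\beta\sqrt\mu\le\tfrac{\sqrt{10}-1}{3},\qquad \dot\eta\le\tfrac{\sqrt\mu}{2}\eta .$$
It states that $\lambda$ is bounded and that $|f(x)-f(x^*)|$, $\|Ax-b\|$, $\|x-x^*\|$ and $\|\dot x\|$ are $\mathcal O(\eta^{-1/2})$. At best, this is $\mathcal O(e^{-\sqrt\mu t/4})$.

In [1, 5, 7], the proved rate comes from the growth of the scaling. We show that the worst-case rate of the trajectory of System (2) is instead governed by
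$$r=1+\frac{\beta\sqrt\mu}{2}-\sqrt{\beta\sqrt\mu+\frac{\beta^2\mu}{4}}\in(0,1].\tag{3}$$
Let $\sigma$ be the smallest positive singular value of $A$. Let $r_*=0.7212\ldots$ be the root of $1-r^2-2r^3+r^4$ in $(0,1)$, and put $\beta_*=(1-r_*)^2/r_*=0.1077\ldots$. Our contributions are the following.

- **The continuous time level.** Let $\beta>0$, and let $\eta$ be any nondecreasing function that eventually exceeds a threshold of order $L\sqrt\mu/\sigma^2$. We prove
$$\|x(t)-x^*\|+\|\dot x(t)\|+\|\lambda(t)-\lambda^*\|=\mathcal O(e^{-\rho\sqrt\mu t}).$$
If $\beta\sqrt\mu\ge\beta_*$, then $\rho=r$, and no scaling can improve this. If $\beta\sqrt\mu<\beta_*$, then $\rho\ge2/3$ and the exponent $r$ fails in general, but every $\rho<r$ is valid when $\eta\to\infty$ and $f$ is twice differentiable at $x^*$.

  At $\beta\sqrt\mu=\beta_*$ the trajectory exponent is $0.7212\ldots$, against $1/4$ in [1] and $1/2$ in [7]. With $\nu=2$ and exponential scaling, the objective and feasibility exponent is $1.4425\ldots$, against $1/4$ in [1] and $1$ in [5]. For $\beta=0$ and $\nu=1$, no scaling gives a primal-dual exponent above $1/2$. A suitable Hessian-driven damping therefore strictly accelerates the system.

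- **The discrete time level.** For the algorithm of [1] with stepsize $\sqrt s$, we prove the rate $\mathcal O((1+\rho\sqrt{\mu s})^{-k})$ for the iterates and the multipliers. It holds for all $\beta\ge0$, all $s>0$ and all sufficiently large $\eta_k$, monotone or not. For $\beta>0$, we give a necessary and sufficient condition for the optimal value $\rho=r$. The best rate in [1] is $\mathcal O((1+\sqrt{\mu s}/2)^{-k/2})$.

These comparisons concern systems in which the primal gradient is not multiplied by a growing factor, since such a factor changes the time scale.

Several of our tools have earlier sources. Lemma 2.2 is an explicit Popov-type inequality, in the spirit of [12, 13]. Unconstrained energies of this kind, which give the value $2/3$ at $\beta=0$, appear in [14, 15]. The dual term of our energy is that of [1, 6], and the corrected variable in Proposition 3.2 is a singular perturbation device [16]. Rotating trajectories were combined with convex interpolation to obtain unconstrained lower bounds in [17, 18]. The main new step is to use the Popov inequality only on $\ker A$ and to absorb the coupling with the multiplier without any loss in the exponent.

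Section 2 fixes the notation and collects three lemmas. Sections 3 and 4 treat the system and the algorithm. Section 5 proves sharpness, and Section 6 concludes.

## 2 Preliminaries

In continuous time, $\eta:[t_0,\infty)\to(0,\infty)$ is nondecreasing and locally absolutely continuous. After $\dot z$ is eliminated, System (2) is a first-order system whose right-hand side is globally Lipschitz in $(x,\dot x,\lambda)$ on bounded time intervals. It therefore has a unique global solution, with $x\in C^2$ and $\lambda\in C^1$.

Replacing $(t,f,L,\lambda,\beta,\eta)$ by $(\sqrt\mu t,\ f/\mu,\ L/\mu,\ \lambda/\mu,\ \beta\sqrt\mu,\ \mu^{-3/2}\eta)$ reduces System (2) to the case $\mu=1$. **From now on $\mu=1$**, so $L\ge1$. Then (3) gives
$$r+1/r=2+\beta,\qquad\beta r=(1-r)^2<1.$$

Let $x^*$ be the solution of Problem (1), and let $\lambda^*$ be the Lagrange multiplier closest to the initial value of $\lambda$. Then $\lambda-\lambda^*$ stays in $\operatorname{ran}A$. The function
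$$g(\cdot)=\mathcal L(x^*+\cdot\,,\lambda^*)-\mathcal L(x^*,\lambda^*)-\tfrac12\|\cdot\|^2$$
is convex, has an $L$-Lipschitz gradient, and satisfies $g\ge g(0)=0$. Hence [19, Theorem 2.1.5]
$$g(z)\le\langle\nabla g(z),z\rangle-\tfrac1{2L}\|\nabla g(z)\|^2.\tag{4}$$

To treat both time settings together, we use a parameter $h\ge0$. If $h=0$, then $D=d/dt$. If $h>0$, then $D$ acts on sequences by $(Dx)_k=(x_k-x_{k-1})/h$.

In the rest of this section, and in all propositions and proofs, $x,z,\lambda$ denote the errors $x-x^*$, $z-x^*$, $\lambda-\lambda^*$. Let $A^+$ be the pseudoinverse, $P=A^+A$ and $Q=I-P$. Set
$$u=\nabla g(z),\quad y=A^\top\lambda,\quad w=A^+\lambda,\quad p=Pz,\quad q=Px,\quad v=Dp+\nu p,\quad\varepsilon=\nu/\eta.$$
Then $Qy=0$ and $\sigma^2\|w\|\le\sigma\|\lambda\|\le\|y\|$. System (2) becomes
$$z=x+\beta Dx,\qquad D^2x+(2+\beta)Dx+x=-u-y,\qquad\varepsilon D\lambda=Av.\tag{5}$$
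In particular, $\varepsilon Dw=v$.

We now define the exponent. For $0<\rho\le r$, put
$$a=1-\beta\rho>0,\qquad d=2+\beta-2\rho\ge0,\qquad c=2\rho+h\rho^2,\qquad\tau=\frac{h}{2(1+\rho h)},$$
$$
\begin{aligned}
M_0&=(r-\rho)(1/r-\rho), & M_1&=d+2\tau M_0, & M_2&=1+\tau d+\tau^2M_0,\\
N_0&=(1+\rho h)\rho a, & N_1&=1+\rho h, & N_2&=(1+\rho h/2)(\beta+\tau a).
\end{aligned}
$$
We call $\rho$ *admissible* if
$$M_1N_1\ge K:=\big(\sqrt{M_2N_0}-\sqrt{M_0N_2}\big)^2.\tag{6}$$
This is the classical positive-realness test for a ratio of two quadratics. Let $\rho_h$ be the largest admissible number. It depends only on $\beta$ and $h$.

**Lemma 2.1** The number $\rho_h$ exists and is less than $1$. Moreover:

(i) $\rho_h=r$ if and only if $\beta>0$ and
$$\frac1{r^2(2-r)}-\frac r{1-r^2}\ge\frac h{2(1+rh)}.\tag{7}$$

(ii) For $h=0$, condition (7) is equivalent to $\beta\ge\beta_*$. If $\beta\ge9/40$, it holds for all $h\ge0$.

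(iii) If $\beta\le1/2$, then $\rho_h\ge1/2$. If $\beta\le1/6$, then $\rho_0\ge2/3$.

*Proof* At $\rho=r$ we have $M_0=0$, $a=r(2-r)$ and $d=1/r-r$. Thus (6) reads $d\ge ra(1+\tau d)$. This fails for $\beta=0$ and is (7) for $\beta>0$.

For $h=0$, (7) says $1-r^2-2r^3+r^4\ge0$. This polynomial decreases on $(0,1)$, and $r$ decreases in $\beta$. Next, $r$ times the left side of (7) decreases in $r$ and equals $64/55-25/39>1/2>r\tau$ at $r=5/8$, which corresponds to $\beta=9/40$. This proves (ii).

For (iii), we use $K\le\max\{M_2N_0,M_0N_2\}$. If $\beta\le1/2$ and $\rho=1/2\le r$, then $\tau<1$, $d=1+\beta$ and $M_0\le1/4$. Hence $M_2\le2M_1$, $N_0\le N_1/2$ and $N_2\le M_1N_1$, so (6) holds. If $\beta\le1/6$, $h=0$ and $\rho=2/3\le r$, then $M_1N_1=2/3+\beta$, $M_2N_0\le2/3$ and $M_0N_2\le\beta$. Again (6) holds.

The admissible set is therefore nonempty and closed in $(0,r]$, and it does not contain $1$. ∎

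Below, a *quadratic form* in two vectors is a linear combination of their squared norms and their inner product.

**Lemma 2.2** Let $\rho$ be admissible. There is a positive definite quadratic form $S$, depending only on $\beta,h,\rho$, with the following property. For every $C^2$ function $x$ (if $h=0$) or sequence $x$ (if $h>0$), and $z=x+\beta Dx$,
$$(D+c)\,S(x,Dx)\le\big\langle D^2x+(2+\beta)Dx+x,\ Dz+cz\big\rangle.$$

The form $S$ is constructed in the Appendix.

**Lemma 2.3** [20] Let $Z\subset\mathbb R^n$ be nonempty, and let $\varphi:Z\to\mathbb R$, $G:Z\to\mathbb R^n$ and $\ell>0$ satisfy
$$\varphi(z')-\varphi(z)-\langle G(z),z'-z\rangle\ge\tfrac1{2\ell}\|G(z')-G(z)\|^2\qquad\forall z,z'\in Z.$$
Then $\varphi$ extends to a convex function on $\mathbb R^n$ whose gradient is $\ell$-Lipschitz and equals $G$ on $Z$.

## 3 The Continuous-Time Dynamics

We first derive the energy estimates and then the rates. The first estimate holds for every $h\ge0$.

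**Proposition 3.1** Let $\rho=\rho_h$, let (5) hold, and define $W=S(Qx,QDx)+g(z)$. Then
$$(D+c)W\le\langle u,Dp+cp\rangle-\frac c{2L}\|u\|^2.\tag{8}$$

*Proof* Since $Qy=0$, Lemma 2.2 applied to $Qx$ gives
$$(D+c)S(Qx,QDx)\le-\langle u,Q(Dz+cz)\rangle.$$
The chain rule (if $h=0$) or convexity (if $h>0$) gives $D[g(z)]\le\langle u,Dz\rangle$. Adding these two inequalities and $c$ times (4) proves (8). ∎

For the rest of this section, $h=0$. If $\beta>0$, then $\beta\dot q=p-q$ and $\beta\ddot q=v-\nu p-\dot q$. Applying $P$ to (5) therefore gives
$$Pu+y=-\frac v\beta+\chi,\qquad\chi:=\Big(\frac\nu\beta-1\Big)p+\Big(\frac1\beta-2\Big)\frac{p-q}\beta.\tag{9}$$

**Proposition 3.2** Let $\beta>0$ and $\rho=\rho_0$. Put $\delta=L\varepsilon/\sigma^2$, $\hat p=p-\varepsilon w$ and $\xi=(q,\hat p)$. There are constants $\delta_0,C_1,C>0$ and a positive definite quadratic form $U$, all depending only on $\beta$ and $\nu$, such that
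$$E=W+\frac\varepsilon2\|\lambda\|^2+2C_1L\,U(\xi)$$
satisfies, for almost every $t$ with $\delta(t)\le\delta_0$,
$$\dot E+2\rho E\le C|\dot\delta|E.\tag{10}$$

*Proof* All constants in this proof depend only on $\beta$ and $\nu$. Let $E_1=W+\frac\varepsilon2\|\lambda\|^2$. We have $\varepsilon\langle\lambda,\dot\lambda\rangle=\langle y,v\rangle$, $\dot\varepsilon\le0$ and $\rho\varepsilon\|\lambda\|^2\le\delta\|y\|^2/L$. Thus (8) gives
$$\dot E_1+2\rho E_1\le\langle Pu+y,v\rangle+(2\rho-\nu)\langle u,p\rangle-\frac\rho L\|u\|^2+\frac\delta L\|y\|^2-\frac{|\dot\varepsilon|}2\|\lambda\|^2.$$
By (9), Young's inequality and $L\ge1$, the first three terms on the right sum to at most
$$-\frac1{2\beta}\|v\|^2-\frac\rho{2L}\|u\|^2+CL(\|p\|^2+\|q\|^2).$$
Also by (9), $\|y\|^2\le3(\|u\|^2+\beta^{-2}\|v\|^2+\|\chi\|^2)$. So, with $c_1=\min\{\rho,\beta\}/6$ and a suitable $C_1$,
$$\dot E_1+2\rho E_1\le-\frac{c_1-\delta}L\|y\|^2+C_1L(\|p\|^2+\|q\|^2)-\frac{|\dot\varepsilon|}2\|\lambda\|^2.\tag{11}$$

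We next control $p$ and $q$. Since $\varepsilon\dot w=v$,
$$\dot q=\frac{\hat p-q}\beta+\frac{\varepsilon w}\beta,\qquad\dot{\hat p}=-\nu\hat p-(\nu\varepsilon+\dot\varepsilon)w.\tag{12}$$
Without the terms in $w$, this system has a $2\times2$ matrix with eigenvalues $-1/\beta$ and $-\nu$. Both are less than $-\rho$. The Lyapunov equation therefore provides a positive definite $U$ such that, along (12),
$$\dot U+2\rho U\le-2\|\xi\|^2+C(\varepsilon+|\dot\varepsilon|)\|\xi\|\|w\|.$$
Using $\varepsilon\|w\|\le\delta\|y\|/L$ and $\|w\|\le\|\lambda\|/\sigma$, we obtain
$$\dot U+2\rho U\le-\|\xi\|^2+\frac{C\delta^2}{L^2}\|y\|^2+\frac{C|\dot\varepsilon|}\sigma\|\xi\|\|\lambda\|,$$
and also $\|p\|^2+\|q\|^2\le2\|\xi\|^2+2\delta^2\|y\|^2/L^2$. Combining these bounds with (11) yields
$$\dot E+2\rho E\le-\frac{c_1-\delta-C\delta^2}L\|y\|^2+|\dot\varepsilon|\Big(\frac{CL}\sigma\|\xi\|\|\lambda\|-\frac12\|\lambda\|^2\Big).$$
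The first term is nonpositive if $\delta_0$ is small. The second is at most
$$CL^2\sigma^{-2}|\dot\varepsilon|\|\xi\|^2=C|\dot\delta|L\|\xi\|^2\le C|\dot\delta|E.\qquad∎$$

The energy controls only $\sqrt\varepsilon\,\lambda$. The next estimate removes the weight.

**Proposition 3.3** Let $\beta>0$, $0<\rho<1$ and $\varepsilon(T)\le\beta\sigma^2/4$. Define
$$\Gamma(t)=\max_{T\le s\le t}e^{\rho s}\big(\|x(s)\|+\|\dot x(s)\|\big).$$
Then, with $C=C(\beta,\nu)$,
$$e^{\rho t}\|\lambda(t)\|\le\max\big\{e^{\rho T}\|\lambda(T)\|,\ CL\sigma^{-1}\Gamma(t)\big\}\qquad\forall t\ge T.$$

*Proof* By (9),
$$\varepsilon\langle\lambda,\dot\lambda\rangle=\beta\langle y,\chi-u-y\rangle\le\tfrac\beta2\big(\|\chi-u\|^2-\sigma^2\|\lambda\|^2\big).$$
Hence $\Lambda=e^{2\rho t}\|\lambda\|^2$ satisfies $\frac\varepsilon\beta\dot\Lambda\le e^{2\rho t}\|\chi-u\|^2-\frac{\sigma^2}2\Lambda$. So $\Lambda$ decreases whenever it exceeds $2\sigma^{-2}e^{2\rho t}\|\chi-u\|^2$. Since $\|\chi-u\|\le CL(\|x\|+\|\dot x\|)$, the claim follows. ∎

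**Theorem 3.1** Let $\beta>0$, $\nu\ge1$ and $\rho=\rho_0$. Thus $\rho=r$ if $\beta\ge\beta_*$, and $\rho\ge2/3$ otherwise. There is a constant $C_0=C_0(\beta,\nu)$ such that, if $\eta(T)\ge C_0L/\sigma^2$ for some $T$, then every solution of System (2) satisfies
$$\|x(t)-x^*\|+\|\dot x(t)\|+\|\lambda(t)-\lambda^*\|=\mathcal O(e^{-\rho t}).\tag{13}$$
In particular, (13) holds whenever $\eta(t)\to+\infty$.

*Proof* Choose $C_0$ so that $\delta\le\min\{\delta_0,\beta/4\}$ on $[T,\infty)$. Since $\delta$ is nonincreasing, $\int_T^\infty|\dot\delta|\le\delta_0$. Then (10) gives
$$E(t)\le e^{C\delta_0}E(T)e^{-2\rho(t-T)}.$$
It follows that $Qx$, $Q\dot x$, $q$, $\hat p$ and $\sqrt\varepsilon\lambda$ are $\mathcal O(e^{-\rho t})$. So are $p=\hat p+\varepsilon w$ and $P\dot x=(p-q)/\beta$. Finally, Proposition 3.3 gives the bound on $\lambda$. ∎

When $\beta<\beta_*$, slightly more regularity restores the exponent $r$, up to an arbitrarily small loss.

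**Theorem 3.2** Let $\beta>0$, $\nu\ge1$ and $\eta(t)\to+\infty$. If $\nabla f$ is differentiable at $x^*$, then (13) holds for every $\rho\in(0,r)$.

*Proof* Let $H=\nabla^2g(0)\succeq0$. The component $\bar x=Qx$ satisfies
$$D^2\bar x+(2+\beta)D\bar x+\bar x+QHQ(\bar x+\beta D\bar x)=-QHp-Q(u-Hz).\tag{14}$$
For an eigenvalue $\kappa\ge0$ of $QHQ$, the characteristic polynomial of the left side is
$$(\zeta+r)^2+(1/r-r+\beta\kappa)(\zeta+r)+\kappa(1-\beta r).$$
Its coefficients in $\zeta+r$ are nonnegative, so its roots satisfy $\operatorname{Re}\zeta\le-r$.

Fix $\rho<r$ and a large $T$, and let $\Gamma$ be as in Proposition 3.3. We write $C_T$ for constants independent of $t$, and $o_T$ for such constants that tend to $0$ as $T\to\infty$. By (12),
$$p(t)=\varepsilon(t)w(t)+e^{-\nu(t-T)}\hat p(T)-\int_T^te^{-\nu(t-s)}(\nu\varepsilon+\dot\varepsilon)w\,ds.\tag{15}$$
Since $\nu>\rho$ and $\int_T^\infty|\dot\varepsilon|\le\varepsilon(T)$, Proposition 3.3 gives
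$$e^{\rho t}\|p(t)\|\le C_T+o_T\Gamma(t).$$
The same bound holds for $q$ and $\dot q$, because $\beta\dot q+q=p$ and $1/\beta>\rho$.

By Theorem 3.1, $z\to0$, so $\|u-Hz\|\le o_T\|z\|$ on $[T,\infty)$. Variation of constants in (14) now gives the same bound for $\bar x$ and its derivative. Therefore $\Gamma(t)\le C_T+o_T\Gamma(t)$. For $T$ large, this shows that $\Gamma$ is bounded, and Proposition 3.3 completes the proof. ∎

Growth of $\eta$ remains useful for the objective error and the feasibility measure.

**Corollary 3.1** Assume the setting of Theorem 3.1 or Theorem 3.2, with the corresponding $\rho$. Let $\eta(t)\ge\eta_0e^{\gamma t}$, where $\eta_0>0$ and $\gamma\ge0$. Put $\theta=\min\{\nu,1/\beta,\rho+\gamma\}$ if exactly one entry attains the minimum, and let $\theta$ be any smaller number otherwise. Then
$$
\begin{cases}
\mathcal L(x(t),\lambda^*)-\mathcal L(x^*,\lambda^*)=\mathcal O(e^{-2\rho t}),\\
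\|Ax(t)-b\|=\mathcal O(e^{-\theta t}),\\
|f(x(t))-f(x^*)|=\mathcal O(e^{-\min\{\theta,2\rho\}t}).
\end{cases}
$$

*Proof* The gap is at most $\frac L2\|x\|^2$, which gives the first bound. Integration by parts shows that
$$\int_T^te^{(\nu-\rho)s}|\dot\varepsilon|\,ds\le e^{(\nu-\rho)T}\varepsilon(T)+\nu\int_T^te^{(\nu-\rho)s}\varepsilon\,ds.$$
Thus (13) and (15) imply
$$\|p(t)\|=\mathcal O\Big(e^{-(\rho+\gamma)t}+e^{-\nu t}+\int_T^te^{-\nu(t-s)}e^{-(\rho+\gamma)s}ds\Big).$$
Solving $\beta\dot q+q=p$ gives $q=\mathcal O(e^{-\theta t})$. The constraint residual is $Aq$, and the objective error is the gap minus $\langle\lambda^*,Aq\rangle$. ∎

**Remark 3.1** (i) Take $\nu=1$, $0<\beta<1/2$ and $\eta=\eta_0e^{t/2}$, as in [1, Corollary 3.1]. Then $\rho_0>1/2$, so the objective error and the feasibility measure are $\mathcal O(e^{-t})$. For the same trajectory, [1] gives $\mathcal O(e^{-t/4})$.

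(ii) Take $\nu=2$, $0<\beta\le1$ and $\gamma=1$. Since $2\rho\beta\le2(1-r)^2<1$, both quantities are $\mathcal O(e^{-2\rho t})$. At $\beta=\beta_*$ the exponent is $2r_*=1.4425\ldots$. Under Theorem 3.2, it can be made arbitrarily close to $2$ by taking $\beta$ small.

For one matched choice of $\nu$ and $\eta$, the exponent $2\rho_0$ can be obtained without using $L$ or $\sigma$.

**Theorem 3.3** Let $f$ be only differentiable and $1$-strongly convex. Let $0\le\beta\le1/2$, $\nu=2\rho_0$ and $\eta(t)=\eta_0e^{\nu t}$. Then every global solution of System (2) satisfies
$$|f(x(t))-f(x^*)|+\|Ax(t)-b\|+\|x(t)-x^*\|^2+\|\dot x(t)\|^2=\mathcal O(e^{-2\rho_0t}).$$

*Proof* Let $E=S(x,\dot x)+g(z)+\frac\varepsilon2\|\lambda\|^2$. By Lemma 2.2, $g(z)\le\langle u,z\rangle$ and $\dot\varepsilon=-\nu\varepsilon$,
$$\dot E+\nu E\le\langle-(u+y)+u+y,\ \dot z+\nu z\rangle=0.$$
So $E=\mathcal O(e^{-\nu t})$ and $\lambda$ is bounded. By (5), $\lambda-Az/\varepsilon$ is constant. Hence the convex function $\phi=g+\frac12\|\cdot\|^2+\|A\cdot\|$ satisfies $\phi(z)=\mathcal O(e^{-\nu t})$.

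If $\beta=0$, then $x=z$. Otherwise,
$$x(t)=e^{-(t-t_0)/\beta}x(t_0)+\frac1\beta\int_{t_0}^te^{-(t-s)/\beta}z(s)\,ds.$$
Jensen's inequality and $\beta\nu<1$ give $\phi(x)=\mathcal O(e^{-\nu t})$. This bounds the gap and the constraint residual, and hence the objective error. ∎

It remains to consider the system of [1] without Hessian-driven damping. We use a primal-dual cross term, as in [9].

**Theorem 3.4** Let $\beta=0$, $\nu=1$ and $\eta(t)\to+\infty$. For every $\rho<1/2$, and also for $\rho=1/2$ if $1/\eta$ is integrable,
$$\|x(t)-x^*\|+\|\dot x(t)\|+\eta(t)^{-1/2}\|\lambda(t)-\lambda^*\|=\mathcal O(e^{-\rho t}).$$

*Proof* Put $V=\dot x+x$. Then $\dot V+V=-u-y$, $\varepsilon\dot\lambda=AV$ and $\varepsilon\dot w=PV$. Define
$$E=g(x)+\tfrac12\|V\|^2+\tfrac\varepsilon2\|\lambda\|^2+\tfrac\varepsilon2\langle w,V\rangle.$$
Once $\varepsilon\le\sigma^2$, we have $E\ge\frac14(\|V\|^2+\varepsilon\|\lambda\|^2)$. Using $\langle w,y\rangle=\|\lambda\|^2$, and then (4) and Young's inequality, we get
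$$
\begin{aligned}
\dot E+E&=g(x)-\langle u,x\rangle-\tfrac12\|QV\|^2-\tfrac\varepsilon2\langle w,u\rangle+\tfrac{\dot\varepsilon}2\big(\|\lambda\|^2+\langle w,V\rangle\big)\\
&\le\frac{L\varepsilon^2}8\|w\|^2+\frac{|\dot\varepsilon|}{8\sigma^2}\|V\|^2\le\frac{L\varepsilon+|\dot\varepsilon|}{2\sigma^2}E.
\end{aligned}
$$
Gronwall's lemma gives $E=\mathcal O(e^{-2\rho t})$. Solving $\dot x+x=V$ finishes the proof. ∎

**Remark 3.2** On the whole parameter range of [1, Theorem 3.1], we have $r>0.43$ and $\eta=\mathcal O(e^{t/2})$. Theorems 3.1 and 3.4 show that its four quantities are $\mathcal O(e^{-0.43t})$, which is $o(\eta^{-1/2})$. So every case of that theorem is strictly improved.

## 4 The Inertial Primal-Dual Algorithm

Let $h>0$; in the original units, $h=\sqrt{\mu s}$. Given arbitrary $x_0,x_1,\lambda_1$ and positive $\eta_k$, set $z_k=x_k+\frac\beta h(x_k-x_{k-1})$ and
$$
\begin{cases}
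\dfrac{x_{k+1}-2x_k+x_{k-1}}{h^2}+2\dfrac{x_{k+1}-x_k}h+\nabla f(z_{k+1})+A^\top\lambda_{k+1}=0,\\[3mm]
\dfrac{\lambda_{k+1}-\lambda_k}h=\eta_k\Big(Az_{k+1}-b+\dfrac1{\nu h}A(z_{k+1}-z_k)\Big).
\end{cases}\tag{16}
$$
Eliminating $x_{k+1}$ and $\lambda_{k+1}$ leaves the optimality condition of a strongly convex problem in $z_{k+1}$, so the scheme is well defined.

For $\nu=1$ and $x_0=x_1$, this is [1, Algorithm 1]. The parameter called $\beta$ there is our $\beta/h$, and the two scalings differ by a constant factor. The errors satisfy (5) for $k\ge2$, with $\varepsilon_k=\nu/\eta_{k-1}$.

**Proposition 4.1** Let $\beta\ge0$, $\rho=\rho_h$ and $\xi_k=(q_k,q_{k-1})$. There are constants $\delta_0,C_1,c_2>0$ and a positive definite quadratic form $U$, all depending only on $\beta,\nu,h$, such that
$$E_k=W_k+C_1L\,U(\xi_k)+\frac{c_2}L\|y_k\|^2$$
satisfies $(1+\rho h)^2E_k\le E_{k-1}$ whenever $k\ge2$ and $L\varepsilon_k/\sigma^2\le\delta_0$.

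*Proof* Since $1+hc=(1+\rho h)^2$, we must show that $(D+c)E_k\le0$. The identity $(D+\nu)(1+\beta D)q=v$ can be written as
$$\xi_k=\Phi\xi_{k-1}+(c_3v_k,0).\tag{17}$$
Here $c_3>0$, and the $2\times2$ matrix $\Phi$ has eigenvalues $1/(1+\nu h)$ and $\beta/(\beta+h)$. Both are less than $1/(1+\rho h)$. So there is a positive definite $U$ with $U((1+\rho h)\Phi\xi)-U(\xi)=-2h\|\xi\|^2$ for all $\xi$. By Young's inequality,
$$(D+c)U(\xi_k)\le-\|\xi_{k-1}\|^2+C\|v_k\|^2.$$

By (5), both $(Dp+cp)_k$ and $Pu_k+y_k$ are linear combinations of $q_k,q_{k-1},q_{k-2}$. Their norms are therefore at most $C(\|\xi_{k-1}\|+\|v_k\|)$. Hence (8) gives
$$
\begin{aligned}
(D+c)W_k&\le-\frac c{4L}\|u_k\|^2+CL(\|\xi_{k-1}\|^2+\|v_k\|^2)\\
&\le-\frac c{8L}\|y_k\|^2+C_1L(\|\xi_{k-1}\|^2+\|v_k\|^2).
\end{aligned}
$$
Moreover, $v=\varepsilon Dw$ implies
$$\|v_k\|\le\frac{\varepsilon_k}{h\sigma^2}(\|y_k\|+\|y_{k-1}\|).\tag{18}$$
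Take $c_2=ch/(16(1+\rho h)^2)$. Adding the estimates gives
$$L\,(D+c)E_k\le-\Big(\frac c{16}-C\delta_0^2\Big)\|y_k\|^2-\Big(\frac{c_2}h-C\delta_0^2\Big)\|y_{k-1}\|^2,$$
which is nonpositive for small $\delta_0$. ∎

**Theorem 4.1** Let $\beta\ge0$, $\nu\ge1$ and $h>0$. The sequence generated by (16) satisfies
$$\|x_k-x^*\|+\|x_k-x_{k-1}\|+\|\lambda_k-\lambda^*\|=\mathcal O\big((1+\rho h)^{-k}\big)\tag{19}$$
in each of the following cases:

(i) $\rho=\rho_h$, and $\eta_k\ge C_0L/\sigma^2$ for all large $k$, where $C_0=C_0(\beta,\nu,h)$.

(ii) $0<\rho<r$, $\eta_k\to+\infty$, and $\nabla f$ is differentiable at $x^*$.

*Proof* (i) With $C_0=\nu/\delta_0$, Proposition 4.1 gives $E_k=\mathcal O((1+\rho h)^{-2k})$. The energy controls $Qx_k$, $q_k$ and $y_k$, and $\|\lambda_k\|\le\|y_k\|/\sigma$.

(ii) For a large integer $T$ and $k\ge T$, put $\Gamma_k=\max_{T-3\le j\le k}(1+\rho h)^j\|x_j\|$. We use $C_T$ and $o_T$ as in the proof of Theorem 3.2. By (5), $\|y_k\|\le C(\|x_k\|+\|x_{k-1}\|+\|x_{k-2}\|)$. Thus (18) gives $(1+\rho h)^k\|v_k\|\le o_T\Gamma_k$, and (17) gives
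$$(1+\rho h)^k(\|q_k\|+\|p_k\|)\le C_T+o_T\Gamma_k.$$

Equation (14) also holds for $h>0$. As a recurrence, its left side has characteristic roots $1/(1-h\zeta)$ with $\operatorname{Re}\zeta\le-r$. Their moduli are at most $1/(1+rh)$. By (i), $\|u_k-Hz_k\|\le o_T\|z_k\|$ for $k\ge T$. Variation of constants then gives $(1+\rho h)^k\|Qx_k\|\le C_T+o_T\Gamma_k$.

Consequently $\Gamma_k\le C_T+o_T\Gamma_k$, so $\Gamma_k$ is bounded when $T$ is large. The bound on $y_k$ gives (19). ∎

**Corollary 4.1** Let $R_k=|f(x_k)-f(x^*)|+\|Ax_k-b\|$, $\rho=\rho_h$ and $\eta_0>0$.

(i) If $\nu=1$, $\beta\le1/2$ and $\eta_k\ge\eta_0(1+h/2)^k$, then $R_k=\mathcal O((1+h)^{-k})$.

(ii) If $\nu>c$, $\beta c<1$ and $\eta_k\ge\eta_0(1+\rho h)^k$, then $R_k=\mathcal O((1+\rho h)^{-2k})$.

*Proof* The gap is $\mathcal O((1+\rho h)^{-2k})$, and in case (i) we have $(1+\rho h)^2\ge(1+h/2)^2>1+h$. So it suffices to bound $q_k$ through (17) and (18).

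In case (i), $v_k=\mathcal O((1+h/2)^{-2k})$, and the dominant eigenvalue $1/(1+h)$ of $\Phi$ is simple. In case (ii), $v_k=\mathcal O((1+hc)^{-k})$, and both eigenvalues of $\Phi$ are less than $1/(1+hc)$. The bounds follow. ∎

**Remark 4.1** On the range of [1, Theorem 4.1], namely $\beta\le(\sqrt5-1)/2$, Lemma 2.1 gives $\rho_h>0.46$. Since $1+0.46h>\sqrt{1+h/2}$, every case of that theorem is strictly improved as well. The scheme is implicit, so these are iteration bounds and not bounds on gradient evaluations.

## 5 Sharpness of the Rates

**Theorem 5.1** Fix $\beta>0$, $\nu\ge1$, $h\ge0$ and a scaling that tends to $+\infty$. Consider the estimate (13) if $h=0$, and (19) if $h>0$.

(i) For $\rho>r$, the estimate fails for a quadratic objective.

(ii) For $\rho=r$, it holds for all problems (1) and all initial data if and only if (7) holds. When (7) fails, it fails even for some $\rho<r$.

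*Proof* Sufficiency of (7) follows from Lemma 2.1 and Theorems 3.1 and 4.1. The other claims are proved in Examples 5.1 and 5.2. ∎

**Example 5.1** Let $f=\frac12\|\cdot\|^2$, $b=0$ and $0\ne\bar x\in\ker A$. For every scaling, $x(t)=e^{-rt}\bar x$ solves (2) and $x_k=(1+rh)^{-k}\bar x$ solves (16), both with $\lambda=0$. This proves Theorem 5.1(i). It also shows that the objective exponent in Remark 3.1(ii) is optimal for $\beta_*\le\beta\le1$.

**Example 5.2** Suppose that $\beta>0$ and (7) fails. We construct a slowly rotating solution that decays more slowly than the one above.

Let $\mathbb T=\mathbb R$ if $h=0$, and $\mathbb T=h\mathbb Z$ otherwise. For $0<\rho\le r$, put $\alpha=\rho$ if $h=0$, and $\alpha=h^{-1}\log(1+\rho h)$ otherwise. Identify $\mathbb R^2$ with $\mathbb C$, and for $\omega>0$ set
$$z(t)=e^{(-\alpha+i\omega)t},\qquad t\in\mathbb T.$$
Then $Dz=\zeta z$, where $\zeta=-\rho+i\omega$ if $h=0$, and $\zeta=(1-(1+\rho h)e^{-i\omega h})/h$ otherwise. The first two equations of (5) hold with $x=z/(1+\beta\zeta)$, $y=0$ and $u=\kappa z$, where
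$$\kappa=\kappa_1-i\kappa_2:=-\frac{(\zeta+r)(\zeta+1/r)}{1+\beta\zeta}.$$

*Choice of $\omega$ and $\rho$.* First take $\rho=r$, and write $\tilde\omega=(1+rh)\omega$. Then $\zeta+r=i\tilde\omega+\tau\tilde\omega^2+\mathcal O(\omega^3)$ as $\omega\to0$. Hence
$$\kappa_1=\frac da\Theta\tilde\omega^2+\mathcal O(\omega^3),\qquad\kappa_2=\frac da\tilde\omega+\mathcal O(\omega^3),\qquad\Theta:=\frac1d-\frac\beta a-\tau.$$
The failure of (7) means $\frac1d+\tau>\frac1{ra}=\frac1r+\frac\beta a$. Therefore $\Theta>\frac1r-2\tau=\frac1{r(1+rh)}$, and
$$\vartheta:=\frac{\omega\kappa_2}{\rho\kappa_1}\longrightarrow\frac1{r(1+rh)\Theta}\in(0,1).$$
Fix $\omega$ so small that
$$\kappa_1>0,\qquad\vartheta>0,\qquad\vartheta':=\vartheta(1+\rho\omega^2\alpha^{-3})<1.$$
By continuity, these inequalities persist for some $\rho<r$. Fix such a $\rho$.

*Construction of the objective.* Put $\varphi_t=\frac12\kappa_1(1+\vartheta)e^{-2\alpha t}$. Direct expansion gives
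$$
\begin{aligned}
B(t)&:=\varphi_t-\varphi_0-\langle u(0),z(t)-z(0)\rangle\\
&=\kappa_1e^{-\alpha t}\Big[\cosh\alpha t-\cos\omega t-\vartheta\Big(\sinh\alpha t-\frac\rho\omega\sin\omega t\Big)\Big].
\end{aligned}
$$
For $0\le t\in\mathbb T$ we have $1-e^{-\alpha t}\le\rho t\le e^{\alpha t}-1$; when $h>0$, these follow from $\alpha\le\rho$ and Bernoulli's inequality. By symmetry,
$$|\sinh\alpha t-\rho t|\le\cosh\alpha t-1\qquad\forall t\in\mathbb T.$$
Also,
$$\Big|\rho t-\frac\rho\omega\sin\omega t\Big|\le\frac{\rho\omega^2|t|^3}6\le\frac{\rho\omega^2}{\alpha^3}(\cosh\alpha t-1).$$
With $\ell=|\kappa|^2/(\kappa_1(1-\vartheta'))$, we conclude that
$$B(t)\ge\kappa_1(1-\vartheta')e^{-\alpha t}(\cosh\alpha t-\cos\omega t)=\frac1{2\ell}|u(t)-u(0)|^2.$$

Shifting both times by $s\in\mathbb T$ multiplies both sides by $e^{-2\alpha s}$, so the inequality holds for every pair of times. Lemma 2.3 yields a convex $g$ on $\mathbb R^2$ with Lipschitz gradient and $\nabla g(z(t))=u(t)$. Letting $t\to\infty$ gives $\nabla g(0)=0$.

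Finally, take $f(x)=g(x^{(1)},x^{(2)})+\frac12\|x\|^2$ on $\mathbb R^3$, with the constraint $x^{(3)}=0$. For every scaling, the curve above is a solution with $\lambda=0$. Its distance to $x^*=0$ is a positive multiple of $e^{-\rho t}$, or of $(1+\rho h)^{-k}$, with $\rho<r$.

The last two examples concern the hypotheses of Theorem 3.1.

**Example 5.3** The threshold for $\eta$ must be of order $L/\sigma^2$. Take $n=m=1$, $f(x)=Lx^2/2$, $A=\sigma$, $b=0$ and a constant $\eta$. The characteristic polynomial in $D$ is
$$\zeta\big(\zeta^2+2\zeta+L(1+\beta\zeta)\big)+\eta\sigma^2(1+\zeta/\nu)(1+\beta\zeta).$$
It is positive at $\zeta=0$. At $\zeta=-\rho$, with $\rho=\rho_h$, it equals
$$-\rho\big(M_0+(L-1)a\big)+\eta\sigma^2(1-\rho/\nu)a.$$
This is negative if $\eta\le\rho(L-1)/\sigma^2$. There is then a root in $(-\rho,0)$, so (13) or (19) fails.

**Example 5.4** The assumption $\beta>0$ cannot be dropped in continuous time. Take $\beta=0$, $\nu=1$ and $f(x)=x^2/2$ on $\mathbb R$, with the constraint $x=0$. Then $V=\dot x+x$ satisfies
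$$\dot V=-V-\lambda,\qquad\dot\lambda=\eta V.$$
The Wronskian of two independent solutions is a nonzero multiple of $e^{-t}$. Hence, for every $\eta$, some solution has $|V|+|\lambda|\ne o(e^{-t/2})$. By contrast, $\rho_0>1/2$ for all $0<\beta<1/2$.

For $\eta=e^{2t}$, one solution is $\lambda=\cos e^t$, $V=-e^{-t}\sin e^t$. So without Hessian-driven damping, the multiplier need not converge at all.

## 6 Conclusions

With implicit Hessian-driven damping, the system of [1] converges exponentially in both variables once the dual scaling passes a fixed threshold, and so does its implicit discretization. The worst-case exponent equals the quadratic exponent $r$ exactly under condition (7). For objectives twice differentiable at the solution and unbounded scaling, the supremum of the valid exponents is $r$ for every $\beta>0$.

When (7) fails and $\nabla f$ is only Lipschitz, we have shown that the worst-case exponent lies in $[\rho_h,r)$, but we have not determined it. We have also not treated the non-smooth differential inclusion considered in [1].

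## Appendix

*Proof of Lemma 2.2* Introduce the commuting operators $\Delta=D+\rho$ and $J=1-\tau\Delta$. For any $X$ and $Y$,
$$(D+c)\langle X,Y\rangle=(1+\rho h)\big(\langle\Delta X,JY\rangle+\langle JX,\Delta Y\rangle\big).\tag{20}$$
For $h=0$, this is the product rule. For $h>0$, it follows by substituting $X_{k-1}=(1+\rho h)X_k-h(\Delta X)_k$, and likewise for $Y$.

Put $X_0=J^2x$, $X_1=J\Delta x$ and $X_2=\Delta^2x$. Since $1=J+\tau\Delta$,
$$
\begin{aligned}
D^2x+(2+\beta)Dx+x&=(\Delta^2+d\Delta+M_0)x=M_0X_0+M_1X_1+M_2X_2,\\
Dz+cz&=\big(\Delta+\rho(1+\rho h)\big)(a+\beta\Delta)x=N_0X_0+N_1X_1+N_2X_2.
\end{aligned}
$$
Let $S_0=M_0N_1+M_1N_0$ and $S_2=M_2N_1+M_1N_2$, and define
$$S(x,Dx)=\frac{S_0\|Jx\|^2+2K\langle Jx,\Delta x\rangle+S_2\|\Delta x\|^2}{2(1+\rho h)}.$$
By (20),
$$(D+c)S=S_0\langle X_0,X_1\rangle+K\big(\|X_1\|^2+\langle X_0,X_2\rangle\big)+S_2\langle X_1,X_2\rangle.$$
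Since $M_0N_2+M_2N_0-K=2\sqrt{M_0N_0M_2N_2}$, the right side of the claimed inequality minus its left side equals
$$\big\|\sqrt{M_0N_0}\,X_0+\sqrt{M_2N_2}\,X_2\big\|^2+(M_1N_1-K)\|X_1\|^2.$$
This is nonnegative by (6).

It remains to check that $S$ is positive definite. The map $(x,Dx)\mapsto(Jx,\Delta x)$ is invertible, $S_2>0$, and
$$S_0S_2=M_1N_1(M_0N_2+M_2N_0)+M_0M_2N_1^2+M_1^2N_0N_2.$$
The first term is at least $K^2$. If $\rho<r$, the second term is positive. If $\rho=r$, admissibility forces $\beta>0$, and the third term is positive. Hence $S_0S_2>K^2$. ∎
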